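\documentclass[fleqn,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\smallskip\noindent\textbf{Proof.} }{\par\noindent$\Box\Box\Box$\par\medskip}
\newcommand{\pe}{\preccurlyeq}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{Cox's Theorem from the Logic of Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{150pt}{1pt}\\
$(C|B)\approx\bigl((C|A)\big|(B|A)\bigr)$\\
\emph{Where these two disagree, there is a fair coin}\\[-6pt]
\rule{70pt}{1pt}

\begin{abstract}
This paper derives the rules of probability from a logic of conditionals.
Consider a Boolean algebra closed under a conditional which obeys identity and modus ponens and distributes over the Boolean operations.
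Let it carry a total plausibility order satisfying the ordinal form of Cox's negation and product axioms.
If three disjoint propositions are not null, then exactly one finitely additive probability agrees weakly with the order, and it gives each conditional its Bayesian value.
No density or equipartition axiom is assumed: fair lotteries are constructed from nested conditionals.
For real plausibilities with a continuous and strictly increasing product function, the full conclusion of Cox's theorem follows.

More is proved for Dambreville's Deterministic Bayesian Logic (DBL), where logical independence is symmetric.
There such an order, even a partial one, is represented exactly by a Bayesian probability valued in an ordered semifield.
With totality and one more axiom, a finite and complete axiomatization is obtained for the comparison of real probabilities of nested conditionals, and this theory is decidable.
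The probability extension theorem for full DBL, whose original proof has a gap, is established on the way.
\end{abstract}

\section{Introduction}
Why should degrees of belief be added and conditioned as probabilities are?
A well-known answer is due to Cox~\cite{cox}.
Equivalent propositions being equally plausible, he makes two further requirements:
\begin{itemize}
\item the plausibility of a negation is a decreasing function of the plausibility of the proposition negated;
\item given $A$, the plausibility of ``$B$ and $C$'' is an increasing function of that of $B$ given $A$ and that of $C$ given $A$ and $B$.
\end{itemize}
His conclusion is that plausibility is a probability, up to a change of scale.

Dambreville~\cite{dbl} objected that this argument offers no logic for the conditional itself.
He proposed DBL, in which $(B|A)$ is a proposition that exists before any degree of belief is assigned.
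However, he recovers Bayes' rule only for valuations which are assumed to be additive, and multiplicative on independent propositions.
He leaves other valuations to future work.
The present paper shows that on such a logic both assumptions follow from Cox's requirements.
The logic supplies what is missing from Cox's proof.

\paragraph{Cox's theorem.}
As stated above, the theorem is false.
Halpern~\cite{halpern} gave a finite counterexample in which both functions are smooth.
Paris~\cite{paris} obtains a correct theorem by adding a density axiom: any three numbers in $[0,1]$ must be approximately realized by the successive plausibilities of a chain of events.
The justification of such an axiom is discussed in~\cite{halpern2}.
Arnborg and Sj\"odin~\cite{arnborg} require instead that a model can be refined by new events of prescribed plausibility, and are led to ordered fields; see also Hardy~\cite{hardy}.
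Other derivations enlarge the domain by real-valued unknowns~\cite{dupre} or by fresh propositional symbols~\cite{vanhorn}.

\paragraph{Comparative probability.}
The same difficulty arises for the relation ``at most as probable as''.
Kraft, Pratt and Seidenberg~\cite{kps} showed that de Finetti's axioms for this relation do not ensure a numerical representation.
One remedy is an infinite list of cancellation conditions~\cite{kps,scott}; the logic of these comparisons has no finite axiomatization~\cite{ibeling}.
Another is to compare sums of indicator functions~\cite{suppes}.
A third is to postulate partitions into arbitrarily many equally likely, or almost equally likely, events~\cite{definetti,koopman,savage}.
Koopman's system~\cite{koopman} is the closest to ours.
Our order axioms are versions of some of his, and the partitions that he postulates are here proved to exist.

\paragraph{Conditional logics.}
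The equation $P\bigl((B|A)\bigr)P(A)=P(A\cap B)$ is known as Stalnaker's thesis.
Except in trivial cases, it is not preserved by conditioning~\cite{lewis}, and it is incompatible with Stalnaker's own logic~\cite{stalnaker}.
Van Fraassen~\cite{fraassen} and Bacon~\cite{bacon} constructed models of it for weaker logics.
DBL adds the axiom that logical independence is symmetric.
Its relaxation DBL$_\ast$ has a probability extension theorem~\cite{dbl,dbl2}.
The argument given in~\cite{dbl} for DBL itself has a gap, explained in section~\ref{sec:gap}.
These works ask whether the equation can hold.
We ask whether qualitative assumptions force it.

\paragraph{Contribution.}
A \emph{Cox order} is a preorder on propositions which satisfies Cox's requirements in ordinal form, the plausibility of $B$ given $A$ being that of the proposition $(B|A)$.
It is \emph{non-trivial} if three disjoint propositions are not null.
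We prove the following.
\begin{enumerate}
\item On any conditional algebra (section~\ref{sec:alg}), a total non-trivial Cox order agrees weakly with exactly one real probability, and this probability is Bayesian (theorem~\ref{th:cox}).
For real plausibilities with a continuous and strictly increasing product function, Cox's theorem then holds without a density axiom (corollary~\ref{cor:cox}).
\item On a model of DBL, every non-trivial Cox order, total or not, is represented exactly by a Bayesian probability valued in an ordered semifield (theorem~\ref{th:semi}).
It lies between the strict and the weak unanimity orders of a non-empty set of real Bayesian probabilities (theorem~\ref{th:sets}).
\item The axioms of DBL and of total Cox orders, with one further axiom, are complete for comparisons between real probabilities of nested conditionals, and validity is decidable (theorem~\ref{th:comp}).
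\item Every probability on a finite Boolean algebra extends to a model of full DBL (theorem~\ref{th:ext}).
\end{enumerate}
Apart from non-triviality, no hypothesis asserts that a proposition of some given plausibility exists.
The only closure assumption is logical.
The main idea is to use Stalnaker's triviality argument constructively.
It exhibits two conditionals which differ on a non-null proposition, although Cox's axioms make them equally plausible.
The two ways in which they can disagree are the two sides of a fair coin.

Section~\ref{sec:def} gives the definitions.
Section~\ref{sec:qual} constructs fair lotteries.
Section~\ref{sec:mod} constructs models of DBL.
The representation theorems are in section~\ref{sec:rep}, with the longer proofs in the appendices.

\section{Definition of the logic and of the orders}\label{sec:def}
\subsection{Conditional algebras}\label{sec:alg}
A \emph{conditional algebra} is a Boolean algebra $(\mathbf B,\cup,\cap,\neg,\emptyset,\Omega)$, with $\emptyset\ne\Omega$, equipped with a binary operator $(\cdot|\cdot)$ such that:
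\begin{description}
\item[m1.] $B\mapsto(B|A)$ is a Boolean morphism, and is the identity when $A=\emptyset$;
\item[m2.] $(A|A)=\Omega$ when $A\ne\emptyset$;
\item[m3.] $A\cap(B|A)=A\cap B$.
\end{description}
Its elements are called propositions, and $\subset$ denotes non-strict inclusion.
The axioms give $(B|\Omega)=B$ and, for $A\neq\emptyset$,
\[
(B|A)=(A\cap B|A)=\bigl((B|A)\big|A\bigr).
\]
One says that $B$ is \emph{logically independent} of $A$ when $(B|A)=B$.
A \emph{model of DBL} is a conditional algebra in which this relation is symmetric:
\begin{description}
\item[m4.] $(B|A)=B$ implies $(A|B)=A$.
\end{description}
In a \emph{model of DBL$_\ast$}, it is only required that $(B|A)=B$ imply $(B|\neg A)=B$.
These are the conditional models of~\cite{dbl}, in an equivalent presentation.

\subsection{Cox orders}
Let $\pe$ be a reflexive and transitive relation on a conditional algebra.
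Write $A\approx B$ when $A\pe B$ and $B\pe A$, and $A\prec B$ when only the first holds.
A proposition $A$ is \emph{null} if $A\pe\emptyset$.

A \emph{chain} is a triple $(C,B,A)$ with $C\subset B\subset A$ and $A$ not null.
Its terms are
\[
X=(C|B),\qquad Y=(B|A),\qquad Z=(C|A).
\]
The relation $\pe$ is a \emph{Cox order} if the following hold for all propositions $A,B$, and for any two chains with terms $X,Y,Z$ and $X',Y',Z'$:
\begin{description}
\item[q1.] $\emptyset\pe A$, and $\Omega$ is not null.
\item[q2.] $A\pe B$ implies $\neg B\pe\neg A$.
\item[q3.] $X\pe X'$ and $Y\pe Y'$ imply $Z\pe Z'$.
\item[q4.] Assume $Z\pe Z'$. If $Y'\pe Y$ and $Y$ is not null, then $X\pe X'$. If $X'\pe X$ and $X$ is not null, then $Y\pe Y'$.
\end{description}
The order is \emph{total} if any two propositions are comparable.
It is \emph{non-trivial} if there are three pairwise disjoint non-null propositions.

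\paragraph{Meaning of the axioms.}
Axioms q2 and q3 are Cox's two requirements.
For a total order, q4 says that the dependence in q3 is strict away from zero.
Axioms q2, q3 and q4 are versions of Koopman's antisymmetry, composition and decomposition~\cite{koopman}.
No symmetry between the roles of $X$ and $Y$ is assumed.

\subsection{Probabilities}
An \emph{ordered semifield} is an abelian multiplicative group $K$, with a commutative and associative addition over which multiplication distributes, and with a partial order such that
\[
s\le t\iff s+u\le t+u\iff su\le tu,\qquad\mbox{and}\qquad s<s+t.
\]
The positive elements of an ordered field are an example.
We adjoin a zero as least element.
Addition is cancellative, so $K\cup\{0\}$ embeds in its ring of differences $K-K$.
This ring is ordered as a vector space over $\mathbb Q$, by setting $s-t\ge0$ when $t\le s$.

A \emph{$K$-probability} is a finitely additive map $P:\mathbf B\to K\cup\{0\}$ with $P(\Omega)=1$.
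It is \emph{real} when $K=(0,\infty)$.
It is \emph{Bayesian} if
\[
P(A\cap B)=P\bigl((B|A)\bigr)\,P(A)\quad\mbox{for all }A,B.
\]
It \emph{agrees (weakly)} with $\pe$ if $A\pe B$ implies $P(A)\le P(B)$.
It \emph{represents} $\pe$ if the converse holds too.

A Bayesian $K$-probability satisfies $P(Z)=P(X)P(Y)$ on every chain.
The preorder which it represents is therefore a Cox order.

\section{Qualitative theorems}\label{sec:qual}
In this section $\pe$ is a Cox order on a conditional algebra.
Neither totality nor m4 is used.

\subsection{Additivity}
\begin{proposition}\label{p:basic}
\begin{enumerate}
\item[(a)] $C\subset B$ implies $C\pe B$.
\item[(b)] Let $B\approx B'$ be non-null, $C\subset B$ and $C'\subset B'$. Then $C\pe C'$ if and only if $(C|B)\pe(C'|B')$. In particular, $C$ is null if and only if $(C|B)$ is null.
\item[(c)] Let $B\approx B'$, $C\subset B$ and $C'\subset B'$. Then $C\pe C'$ if and only if $B'\setminus C'\pe B\setminus C$.
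\item[(d)] Let $A\cap B=A'\cap B'=\emptyset$. If $A\approx A'$, then $B\pe B'$ if and only if $A\cup B\pe A'\cup B'$. If $A\pe A'$ and $B\pe B'$, then $A\cup B\pe A'\cup B'$, strictly when one hypothesis is strict.
\item[(e)] If $C\subset B\subset A$ and $B$ is not null, then $(C|B)\approx\bigl((C|A)\big|(B|A)\bigr)$.
\end{enumerate}
In particular, the null propositions form an ideal.
\end{proposition}
\begin{proof}
(a) By q1 and q2, every proposition is $\pe\Omega$.
For $B\neq\emptyset$, apply q3 to the chains $(C,B,\Omega)$ and $(B,B,\Omega)$.

(b) Apply q3 and q4 to $(C,B,\Omega)$ and $(C',B',\Omega)$.

(c) If $B$ is null, so are all the propositions involved.
Otherwise use (b), q2 and the identity $(B\setminus C|B)=\neg(C|B)$.

(d) For the first assertion, apply (c) to $\neg A\approx\neg A'$, and then q2.
For the second, the first gives
\[
(A\setminus B')\cup B\ \pe\ (A\setminus B')\cup B'\ =\ A\cup(B'\setminus A)\ \pe\ A'\cup(B'\setminus A).
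\]
Add $A\cap B'$, which is disjoint from both ends.
Strictness is preserved at each step, since the first assertion is an equivalence.

(e) The chains $(C,B,A)$ and $\bigl((C|A),(B|A),\Omega\bigr)$ have the same terms $Y$ and $Z$, and $Y$ is not null by (b).
Apply q4 in both directions.
\end{proof}

\subsection{Transport}\label{sec:transport}
Call $E$ \emph{proper} if neither $E$ nor $\neg E$ is null.
For $E$ proper and $x\subset\neg E$, define the \emph{transport} of $x$ into $E$ by
\[
t_E(x)=E\cap(x|\neg E).
\]
The map $t_E$ preserves unions and disjointness.
By m3, $(x|\neg E)$ is the disjoint union of $x$ and $t_E(x)$.

\begin{proposition}\label{p:transport}
Let $E,E'$ be proper, $x\subset\neg E$ and $x'\subset\neg E'$.
If $x$ is not null, then $t_E(x)$ is not null.
If $E\approx E'$ and $x\approx x'$, then $t_E(x)\approx t_{E'}(x')$.
\end{proposition}
\begin{proof}
Suppose that $t_E(x)$ is null and $x$ is not.
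Then $(x|\neg E)\approx x$.
Axiom q4, applied to $(x,\Omega,\Omega)$ and $(x,\neg E,\Omega)$, gives $\Omega\pe\neg E$.
So $E$ is null, a contradiction.

For the second assertion, proposition~\ref{p:basic}(b) gives $(x|\neg E)\approx(x'|\neg E')$.
Remove $x$ and $x'$ by proposition~\ref{p:basic}(c).
\end{proof}

A \emph{family} is a non-empty finite tuple of pairwise disjoint non-null propositions.
It is \emph{small} if its union $W$ has a non-null complement.

A small family can be \emph{moved} inside any non-null $E$ by at most two transports.
If $E\setminus W$ is not null, use $t_{E\setminus W}$.
Otherwise $E\cap W$ is not null, and one uses $t_{\neg W}$ followed by $t_{E\cap W}$.
By proposition~\ref{p:transport} the result is a family, and equivalent members remain equivalent.

\subsection{The fair coin}
Whenever the order is non-trivial, $(a,b,c)$ denotes a fixed partition of $\Omega$ into non-null propositions.

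\begin{proposition}\label{p:coin}
Assume that the order is non-trivial, and set
\[
B=a\cup b,\quad d=t_c(a),\quad A=\neg d,\quad U=(a|B),\quad V=\bigl((a|A)\big|(B|A)\bigr).
\]
Then $(U\setminus V,\,V\setminus U)$ is a small family, and its two members are equivalent.
\end{proposition}
\begin{proof}
Since $d\subset c$, we have $a\subset B\subset A$.
So $U\approx V$ by proposition~\ref{p:basic}(e).
Removing $U\cap V$ gives $U\setminus V\approx V\setminus U$.

By proposition~\ref{p:transport}, $d$ is proper and $t_d(b)=d\cap(b|A)$ is not null.
This proposition is contained in $U$, because $d=c\cap U$.
It is disjoint from $V$, because $V\cap(B|A)=(a|A)$ by m3, whereas $(b|A)=(B|A)\setminus(a|A)$.
Hence $U\setminus V$ is not null.

Finally m3 gives $a\subset U$ and $a\subset(a|A)\subset V$.
Both members are thus disjoint from $a$, and the family is small.
\end{proof}
Interpretation: the choice of $A$ is the one behind Stalnaker's triviality argument~\cite{stalnaker}.
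Keeping only the cases where $U$ and $V$ disagree is von Neumann's device for correcting a biased coin~\cite{neumann}.

\subsection{Fair lotteries}
A family is \emph{uniform} if its members are all equivalent.

\begin{proposition}\label{p:lottery}
If the order is non-trivial, then $\Omega$ has a uniform partition into $n$ cells for every $n\ge1$.
\end{proposition}
\begin{proof}
Proposition~\ref{p:coin} gives a small uniform pair.
Move it inside $b$, obtaining $(E,E')$.
Given a small uniform family of size $m$, move it inside $a$, obtaining $(x_i)$.
By proposition~\ref{p:transport}, the $t_E(x_i)$ and the $t_{E'}(x_i)$ form a uniform family of size $2m$.
It lies inside $b$, so it is small.

Hence there are uniform families $(y_i)$ of every size.
If $W$ is the union of such a family, the $(y_i|W)$ form a uniform partition of $\Omega$, by proposition~\ref{p:basic}(b).
\end{proof}

\section{Models}\label{sec:mod}
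\subsection{The gap in the original construction}\label{sec:gap}
In~\cite[section 5.2]{dbl}, a model of DBL is sought as a quotient of the free model of DBL$_\ast$.
Two propositions are identified when they have the same value under all strictly positive Bayesian probabilities, and the connectives are transferred to the classes.

This transfer is not well defined once the classical algebra has at least three atoms.
The propositions $U$ and $V$ of proposition~\ref{p:coin} have the same value under each of these probabilities.
But $U\setminus V$ has positive probability, whereas $V\setminus V=\emptyset$.
A different construction is therefore needed.

\subsection{Definitions}
An \emph{independence algebra} is a Boolean algebra with a symmetric relation $\perp$ such that:
\begin{description}
\item[i1.] $I(A)=\{B: B\perp A\}$ is a subalgebra, for each $A$;
\item[i2.] if $A\perp B$ and $A,B\ne\emptyset$, then $A\cap B\ne\emptyset$.
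\end{description}
By symmetry and i1, $I(A)=I(\neg A)$, and $\emptyset,\Omega$ are related to everything.
Every Boolean algebra carries the \emph{minimal} such relation, which has no other pairs.
A probability is \emph{multiplicative} if $A\perp B$ implies $P(A\cap B)=P(A)P(B)$.

In a model of DBL, logical independence satisfies i1 and i2.
For $A\ne\emptyset$, the proposition $C=(B|A)$ is a solution of
\begin{equation}\label{eq:char}
C\perp A\quad\mbox{and}\quad A\cap C=A\cap B.
\end{equation}
In any independence algebra this solution is unique when it exists: apply i2 to $A$ and the symmetric difference of two solutions.

Conversely, assume that (\ref{eq:char}) is solvable for all $A\neq\emptyset$ and all $B$.
Define $(B|A)$ as the solution, and $(B|\emptyset)=B$.
Uniqueness gives m1 to m3, and shows that $(B|A)=B$ exactly when $B\perp A$.
So we obtain a model of DBL.
Its Bayesian probabilities are its multiplicative probabilities.

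\subsection{Construction}
\begin{theorem}\label{th:ext}
Every finite independence algebra $\mathbf F$ with $\emptyset\neq\Omega$ is a subalgebra of a model $\mathbf M$ of DBL whose logical independence restricts to $\perp$ on $\mathbf F$.
The model can be chosen so that, for every ordered semifield $K$, each multiplicative $K$-probability on $\mathbf F$ extends to a Bayesian $K$-probability on $\mathbf M$.
\end{theorem}
The step below is the pairing construction of~\cite{dbl}.
The change is that its blocks come from all the independences of $A$, including those obtained by symmetry.
\begin{proof}
Identify $\mathbf F$ with the subsets of a finite set $\Omega$, and fix $A\ne\emptyset,\Omega$.
Let $U_1,\dots,U_m$ be the atoms of $I(A)$.
The sets $\Pi_i=U_i\cap A$ and $\Gamma_i=U_i\setminus A$ are non-empty by i2.
Set
\[
\Omega'=\bigcup_i\bigl((\Pi_i\times\Gamma_i)\cup(\Gamma_i\times\Pi_i)\bigr).
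\]
Embed $\mathbf F$ in the power set $\mathbf F'$ of $\Omega'$, by inverse image under the first projection.
Let $J$ be the subalgebra of sets invariant under $T(x,y)=(y,x)$.
A member of $\mathbf F$ is invariant exactly when it is a union of sets $U_i$.
Thus $J\cap\mathbf F=I(A)$.

Extend $\perp$ symmetrically, by relating $A$ and $\neg A$ to all members of $J$, and $\emptyset$ and $\Omega'$ to everything.
No pair is added inside $\mathbf F$.
For $D\ne\emptyset,\Omega'$, the set of propositions now related to $D$ is:
\begin{itemize}
\item $J$, if $D$ is $A$ or $\neg A$;
\item the old $I(D)$, for any other $D\in\mathbf F$;
\item $\{\emptyset,A,\neg A,\Omega'\}$, if $D\in J\setminus\mathbf F$;
\item $\{\emptyset,\Omega'\}$ otherwise.
\end{itemize}
So i1 holds.
Since $T$ exchanges $A$ and $\neg A$, a non-empty invariant set meets both, and i2 holds.
For every $B\in\mathbf F'$, the set $(A\cap B)\cup T(A\cap B)$ solves (\ref{eq:char}).

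Let $P$ be multiplicative on $\mathbf F$.
On each $\Pi_i$ and each $\Gamma_i$, let $q$ be the conditional distribution of $P$, or any distribution if that set has probability $0$.
Then $P'(x,y)=P(x)q(y)$ defines an extension of $P$.
For $(x,y)\in\Pi_i\times\Gamma_i$,
\[
P'(x,y)=P(A)P(U_i)q(x)q(y),\qquad P'(y,x)=P(\neg A)P(U_i)q(x)q(y).
\]
Summing over the orbits of $T$ gives the product rule for all the new pairs.
So $P'$ is multiplicative.

Repeat this step, in such a way that every proposition other than $\emptyset,\Omega$ which ever appears is used as $A$ infinitely often.
The algebras obtained do not depend on $P$.
Their union is an independence algebra in which (\ref{eq:char}) is always solvable, and it carries the union of the extensions of $P$.
\end{proof}
With the minimal relation on $\mathbf F$, every probability is multiplicative.
This gives the extension theorem announced in~\cite{dbl} for DBL.

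\section{Representation by probabilities}\label{sec:rep}
\subsection{Cox's theorem}
\begin{theorem}\label{th:cox}
Let $\pe$ be a total non-trivial Cox order on a conditional algebra.
Exactly one real probability agrees weakly with $\pe$, and this probability is Bayesian.
\end{theorem}
Once proposition~\ref{p:lottery} is available, the probability is measured as in~\cite{definetti,koopman}.
\begin{proof}
Two uniform partitions into $n$ cells have equivalent cells.
Otherwise totality and proposition~\ref{p:basic}(d) would give $\Omega\prec\Omega$.
Grouping the cells of a uniform partition into blocks of equal size gives another uniform partition.
So, up to $\approx$, a union of $k$ cells out of $n$ depends only on $r=k/n$.
Denote it by $\cl r$.
Then $r<s$ implies $\cl r\prec\cl s$.
By totality we may define
\[
P(A)=\sup\{r:\cl r\pe A\}=\inf\{r:A\pe\cl r\},
\]
where $r$ ranges over the rationals of $[0,1]$.
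This function is monotone for $\pe$, with $P(\emptyset)=0$ and $P(\Omega)=1$.
An agreeing probability must give $\cl r$ the value $r$, so it must be $P$.

\emph{Sum rule.}
Let $A,B$ be disjoint.
Assume $\cl r\pe A$ and $\cl s\pe B$.
Then $\cl s\pe\neg A\pe\cl{1-r}$, so $r+s\le1$.
Choosing disjoint representatives of $\cl r$ and $\cl s$, proposition~\ref{p:basic}(d) gives $\cl{r+s}\pe A\cup B$.
In the same way, $A\pe\cl r$ and $B\pe\cl s$ give $A\cup B\pe\cl{\min(1,r+s)}$.
Hence $P(A\cup B)=P(A)+P(B)$.

\emph{Product rule.}
Let $r=k/n$ and $s=l/n$ belong to $(0,1]$.
In a uniform partition with $n^2$ cells, let $B'$ consist of $ln$ cells, and $C'\subset B'$ of $kl$ cells.
Conditioning the cells of $B'$ on $B'$ gives a uniform partition of $\Omega$.
Therefore
\begin{equation}\label{eq:prod}
(C'|B')\approx\cl r,\qquad B'\approx\cl s,\qquad C'\approx\cl{rs}.
\end{equation}
Now let $C\subset B$, and compare the chains $(C,B,\Omega)$ and $(C',B',\Omega)$ by q3.
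If $\cl r\pe(C|B)$ and $\cl s\pe B$, then $\cl{rs}\pe C$.
The same holds with all the inequalities reversed.
Hence $P(C)=P\bigl((C|B)\bigr)P(B)$.
Since $(D|B)=(B\cap D|B)$ for $B\ne\emptyset$, $P$ is Bayesian.
\end{proof}

\begin{corollary}\label{cor:cox}
Let $v$ map a conditional algebra to $[0,1]$, with $v(\emptyset)=0$ and $v(\Omega)=1$, and be positive on three pairwise disjoint propositions.
Write $v(B|A)$ for $v\bigl((B|A)\bigr)$.
Assume that
\begin{align*}
&v(\neg A)=S\bigl(v(A)\bigr)&&\mbox{for all }A,\\
&v(C|A)=F\bigl(v(C|B),v(B|A)\bigr)&&\mbox{for }C\subset B\subset A\mbox{ with }v(A)>0,
\end{align*}
where $S$ is non-increasing, and $F$ is continuous on $[0,1]^2$ and strictly increasing in each variable on $(0,1]^2$.
Then $g\circ v$ is a Bayesian probability for some increasing homeomorphism $g$ of $[0,1]$.
\end{corollary}
\begin{proof}
By continuity, $F$ is non-decreasing on $[0,1]^2$, and strictly increasing in one variable when the other is positive.
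So $v$ defines a total non-trivial Cox order.
Let $P$ be given by theorem~\ref{th:cox}.
The function $\varphi(r)=v(\cl r)$ is strictly increasing on the rationals.
By (\ref{eq:prod}), $F(\varphi(r),\varphi(s))=\varphi(rs)$ for $r,s>0$.

Let $\varphi^-$ and $\varphi^+$ be its left and right limits on $[0,1]$, with $\varphi^-(0)=0$ and $\varphi^+(1)=1$.
They differ at countably many points at most.
Given $t\in(0,1]$, choose $s\in(0,1)$ such that they coincide at $s$ and at $ts$.
By continuity,
\[
F\bigl(\varphi^-(t),\varphi^+(s)\bigr)=\varphi^-(ts)=\varphi^+(ts)=F\bigl(\varphi^+(t),\varphi^+(s)\bigr).
\]
As $\varphi^+(s)>0$, this forces $\varphi^-(t)=\varphi^+(t)$.
Also $F\bigl(\varphi^+(0),\varphi(1/2)\bigr)=\varphi^+(0)=F\bigl(\varphi^+(0),1\bigr)$, which forces $\varphi^+(0)=0$.
So $\varphi$ extends to an increasing homeomorphism.
Since $\varphi^-(P(A))\le v(A)\le\varphi^+(P(A))$, we have $v=\varphi\circ P$.
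\end{proof}
Interpretation: Halpern's counterexample cannot be extended to nested conditionals while keeping Cox's hypotheses.

The hypothesis of three disjoint propositions is needed for uniqueness in theorem~\ref{th:cox}.
The algebra $\{\emptyset,A,\neg A,\Omega\}$ is a model of DBL, and all the values $0<P(A)<1/2$ give it the same order.

\subsection{Exact representation over DBL}
Without continuity, the real probability may assign one value to propositions which the order separates.
In DBL these finer comparisons also obey the rules of probability, and totality is not needed.

\begin{theorem}\label{th:semi}
Every non-trivial Cox order on a model of DBL is represented by a Bayesian $K$-probability $P$, for some ordered semifield $K$.
If the order is total, so is that of $K$.
Moreover, any elements $k_1,\dots,k_n$ of $K$ with sum $1$ are the probabilities of the cells of a partition of $\Omega$.
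\end{theorem}
The proof is in appendix~\ref{app:semi}.

\begin{theorem}\label{th:sets}
Let $\pe$ be a non-trivial Cox order on a model of DBL, and let $\mathcal P$ be the set of real Bayesian probabilities which agree weakly with it.
Then $\mathcal P$ is not empty.
If $Q(A)<Q(B)$ for all $Q\in\mathcal P$, then $A\prec B$.
\end{theorem}
The proof is in appendix~\ref{app:sets}.
\\[5pt]
Interpretation: an agent who accepts Cox's axioms, but leaves some propositions incomparable, reasons with a set of Bayesian probabilities.

\subsection{Completeness}
Consider one more axiom:
\begin{description}
\item[q5.] Assume $(B|A)\approx(B'|A')$ and $(B|\neg A)\approx(B'|\neg A')$. If $(B|\neg A)\prec(B|A)$ and $A\prec A'$, then $B\prec B'$.
\end{description}
Interpretation: when a hypothesis favours a conclusion, making the hypothesis more plausible makes the conclusion more plausible.

\begin{proposition}\label{p:field}
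A preorder on a model of DBL is represented by a Bayesian probability valued in an ordered field if and only if it is a total Cox order satisfying q5.
\end{proposition}
\begin{proof}
For necessity, only q5 remains to be checked.
Under its hypotheses,
\begin{equation}\label{eq:mix}
P(B')-P(B)=\bigl(P(A')-P(A)\bigr)\Bigl(P\bigl((B|A)\bigr)-P\bigl((B|\neg A)\bigr)\Bigr),
\end{equation}
which is positive in an ordered field.

Conversely, assume first that the order is non-trivial, and take $P$ and $K$ from theorem~\ref{th:semi}.
Let $\alpha<\alpha'$ and $q<p$ be elements of the form $s/(1+s)$, with $s\in K$.
Their complements to $1$ belong to $K$.
So there is a partition with probabilities
\[
\alpha p,\quad\alpha(1-p),\quad(1-\alpha)q,\quad(1-\alpha)(1-q).
\]
Let $A$ be the union of its first two cells, and $B$ the union of the first and the third.
Define $A',B'$ likewise from $\alpha'$.
Then q5 and (\ref{eq:mix}) give $(\alpha'-\alpha)(p-q)>0$ in $K-K$.
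Every positive element of this ring can be written, with $s>t$ in $K$, as
\[
s-t=(1+s)(1+t)\Bigl(\frac s{1+s}-\frac t{1+t}\Bigr).
\]
Hence any product of positive elements is positive.
So $K-K$ is an ordered integral domain, and it embeds in its ordered field of fractions.

If the order is trivial, the quotient of the Boolean algebra by the null ideal has two or four elements.
Give its atoms the masses $1$, or $(1/2,1/2)$, or $(1/3,2/3)$, according to the order.
This probability represents the order.
It is Bayesian, because only the degenerate cases of section~\ref{app:prob} occur.
\end{proof}

A \emph{term} is built from variables by the Boolean operations and the conditional, with any nesting.
A \emph{comparison} is a Boolean combination of statements $\phi\pe\psi$ and $\phi=\psi$ between terms.
It is \emph{valid} if it holds under every assignment in every model of DBL, for the order represented by any real Bayesian probability.

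\begin{theorem}\label{th:comp}
A comparison is valid if and only if it follows from the axioms of Boolean algebras and of total preorders, together with m1 to m4 and q1 to q5.
Validity is decidable.
\end{theorem}
These are finitely many universal first-order axioms, and none of them mentions a number.
\begin{proof}
Soundness follows from proposition~\ref{p:field}.
Conversely, assume that a comparison fails in a structure satisfying the axioms.
Represent the order by a Bayesian probability valued in an ordered field.
Let $\mathbf F$ be the finite Boolean algebra generated by the values of the subterms, with the inherited logical independence.

Consider the following conditions on masses for the atoms of $\mathbf F$: they define a multiplicative probability, and this probability represents the order restricted to $\mathbf F$.
This is a finite system of polynomial equations and inequalities with integer coefficients.
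It has a solution in an ordered field, hence in the real closure of that field.
The theory of real closed fields is complete and decidable~\cite{tarski}, so the system has a real solution.

Apply theorem~\ref{th:ext} to this solution.
Every subterm keeps its value in the new model, since conditionals are characterized by (\ref{eq:char}) and by $(B|\emptyset)=B$.
So the comparison is not valid.

For a comparison with $n$ subterms, $\mathbf F$ has at most $2^n$ atoms.
To decide validity, enumerate the independence algebras of that size.
In each, enumerate the assignments of values to subterms which respect the Boolean operations and this characterization of conditionals.
Then test whether some real multiplicative probability falsifies the comparison.
\end{proof}

For unconditional comparisons, q5 can be dispensed with.
This gives an answer to de Finetti's representation problem.

\begin{corollary}
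A total preorder on a finite Boolean algebra $\mathbf F$ is represented by a real probability if and only if it extends to a total Cox order on some model of DBL containing $\mathbf F$.
\end{corollary}
\begin{proof}
Necessity follows from theorem~\ref{th:ext}.
For sufficiency, trivial orders were treated in the proof of proposition~\ref{p:field}.
Otherwise theorem~\ref{th:semi} provides masses for the atoms in the totally ordered rational vector space $K-K$.
The comparisons in $\mathbf F$ form a finite homogeneous linear system with integer coefficients.
By Fourier--Motzkin elimination it also has a rational solution, which we normalize.
\end{proof}

\subsection{Role of the hypotheses}
\begin{proposition}\label{p:sharp}
\begin{enumerate}
\item[(a)] Some total non-trivial Cox order on a model of DBL violates q5.
\item[(b)] Some total non-trivial Cox order on a model of DBL$_\ast$ satisfies q5, and is represented by no Bayesian probability valued in an ordered semifield.
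\end{enumerate}
\end{proposition}
The proof is in appendix~\ref{app:sharp}.
\\[5pt]
Interpretation: the symmetry of logical independence is what makes the multiplication of plausibilities commutative.
Its role is that of the axiom of Pappus in geometry.

\section{Conclusion}
In a language closed under a conditional satisfying m1 to m3, Cox's ordinal axioms produce fair lotteries from any three disjoint non-null propositions.
For a total order, the sum rule and Bayes' rule then follow.
In DBL the representation is exact in an ordered semifield, it covers partial orders, and it leads to a finite axiomatization of real comparative probability.
Together with the extension theorem, this gives both directions of the programme of~\cite{dbl}.

Some questions remain.
The probabilities obtained here are only finitely additive.
Axiom q4 excludes valuations such as possibility measures, and these have not been classified.
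We also have no finite axiomatization of the partial orders which are exactly the unanimity orders of sets of probabilities.

\appendix
\section{Proof: exact representation}\label{app:semi}
To be proved: theorem~\ref{th:semi}.
The semifield is built as a calculus of ratios, in the manner of Hilbert's calculus of segments~\cite{hilbert}.

\subsection{Ratios}
Let $K$ be the set of $\approx$-classes $[E]$ of proper propositions, ordered by $\pe$.
The class $[E]$ is to be read as the odds of $E$.
For a family $(x,y)$, define
\[
[x:y]=\bigl[(x|x\cup y)\bigr]\in K.
\]
By q2, $[x:y]$ and $[y:x]$ determine each other.

Let $(x,y)$ and $(x',y')$ be families with $y\approx y'$.
Then
\begin{equation}\label{eq:ratio}
[x:y]\le[x':y']\iff x\pe x'.
\end{equation}
Indeed, by q2 the left side means $(y'|x'\cup y')\pe(y|x\cup y)$.
By q4 for the chains $(y,x\cup y,\Omega)$ and $(y',x'\cup y',\Omega)$, this is equivalent to $x\cup y\pe x'\cup y'$.
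Proposition~\ref{p:basic}(d) concludes.

For a family $(x_i)$, write $x_I=\bigcup_{i\in I}x_i$.
Two families of the same size are \emph{similar} if $[x_I:x_J]=[x'_I:x'_J]$ for all disjoint non-empty $I,J$.
Termwise equivalent families are similar, by proposition~\ref{p:basic}(d) and (\ref{eq:ratio}).
A family with union $W$ is similar to its \emph{normalization} $\bigl((x_i|W)\bigr)_i$, by proposition~\ref{p:basic}(e).
The normalization is a partition of $\Omega$.

\subsection{Transport in DBL}
This is the only place where m4 is used.
Let $E$ be proper, let $x\subset\neg E$ be non-null, and put $U=(x|\neg E)=x\cup t_E(x)$.
Since $(U|\neg E)=U$, axioms m4 and m1 give $(E|U)=E$, and then $(U|E)=U$.
As $E\cap U=t_E(x)$, this means
\begin{equation}\label{eq:tr}
[t_E(x):x]=[E],\qquad \bigl(t_E(x)\big|E\bigr)=(x|\neg E).
\end{equation}
Let $C\subset B\subset\neg E$ be non-null.
By the second identity, the chains $(C,B,\neg E)$ and $\bigl(t_E(C),t_E(B),E\bigr)$ have the same terms $Y$ and $Z$.
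By q4, their terms $X$ are equivalent.
So transport preserves ratios, and moving a small family produces a similar family.

\subsection{Three lemmas}
\paragraph{Lemma 1.}
\emph{Given a small family, a non-empty union $y$ of its members, and $s\in K$, one can replace the family by a similar one and add a member $x$, so that the enlarged family is small and $[x:y]=s$.
One may prescribe $[y:x]$ instead.}
\begin{proof}
Write $s=[E]$.
Move $(a,b)$ inside $\neg E$, obtaining $(a',b')$.
Move the given family inside $a'$, and add $x=t_E(y)$, where $y$ now denotes the corresponding union.
Then $[x:y]=s$ by (\ref{eq:tr}), and the enlarged family is disjoint from $b'$.
To prescribe $[y:x]=s$, replace $E$ by $\neg E$.
\end{proof}

\paragraph{Lemma 2.}
\emph{Every family of three members is similar to a small family.}
\begin{proof}
By normalization, we may assume that the family $(x,y,z)$ is a partition of $\Omega$.
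Lemma~1 gives a small family whose normalization $(x',y',z')$ satisfies
\[
[x':y']=[x:y]\quad\mbox{and}\quad[x'\cup y':z']=[x\cup y:z].
\]
The second equation says that $x'\cup y'\approx x\cup y$, and so $z'\approx z$.
The first then gives $x'\approx x$ and $y'\approx y$, by proposition~\ref{p:basic}(b).
\end{proof}

\paragraph{Lemma 3.}
\emph{Two small families $(x_0,\dots,x_n)$ and $(x'_0,\dots,x'_n)$ such that $[x_i:x_0]=[x'_i:x'_0]$ for all $i\ge1$ are similar.}
\begin{proof}
Move the first inside $a$ and the second inside $b$.
Together they now form one small family.
Choose $E$ with $[E]=[x'_0:x_0]$, and move this joint family inside $\neg E$, keeping the same names.
By (\ref{eq:tr}),
\[
[t_E(x_0):x_0]=[E]=[x'_0:x_0].
\]
So $t_E(x_0)\approx x'_0$ by (\ref{eq:ratio}).
Next, $[t_E(x_i):t_E(x_0)]=[x_i:x_0]=[x'_i:x'_0]$, so that $t_E(x_i)\approx x'_i$, again by (\ref{eq:ratio}).
Both families are thus similar to $\bigl(t_E(x_i)\bigr)_i$.
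\end{proof}

\subsection{The semifield}
Define the operations on $K$ by requiring, for every family $(x,y,z)$,
\[
[x:y]\cdot[y:z]=[x:z],\qquad [x:z]+[y:z]=[x\cup y:z].
\]
Lemma~1 realizes any two arguments.
Lemmas~2 and~3 show that the result does not depend on the realization.
The families used below are all provided by lemma~1.

\emph{Addition} is commutative.
It is associative, because both ways of adding $[x:w]$, $[y:w]$ and $[z:w]$ give $[x\cup y\cup z:w]$.

\emph{Multiplication} is associative, because both ways of multiplying $[x:y]$, $[y:z]$ and $[z:w]$ give $[x:w]$.
For commutativity, let $s=[E]$, and realize $u=[x:y]$ with $x,y\subset\neg E$.
By (\ref{eq:tr}) and the preservation of ratios,
\[
su=[t_E(x):x]\,[x:y]=[t_E(x):y]=[t_E(x):t_E(y)]\,[t_E(y):y]=us.
\]
Any equation $us=t$ has a solution $u$: realize $s=[y:z]$ and $t=[x:z]$, and take $u=[x:y]$.
So $K$ is an abelian group.
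From $[z:x][x:y][y:x]=[z:x]$ we get $[y:x]=[x:y]^{-1}$, that is, $[\neg E]=[E]^{-1}$.

\emph{Distributivity} follows from
\[
\bigl([x:z]+[y:z]\bigr)[z:w]=[x\cup y:w]=[x:w]+[y:w].
\]

\emph{Order.}
Let $(x,y,z,w)$ be a family with $s=[x:z]$ and $t=[y:z]$.
By (\ref{eq:ratio}) and proposition~\ref{p:basic}(d), each of
\[
s\le t,\qquad[x:w]\le[y:w],\qquad[x\cup w:z]\le[y\cup w:z]
\]
is equivalent to $x\pe y$.
Choosing $[z:w]=u$, or $[w:z]=u$, gives the two required equivalences.
Finally $x\prec x\cup y$ gives $s<s+t$.

So $K$ is an ordered semifield, totally ordered if $\pe$ is total.

\subsection{The probability}\label{app:prob}
Set $P(A)=0$ if $A$ is null, $P(A)=1$ if $\neg A$ is null, and otherwise
\[
P(A)=\frac{[A]}{1+[A]}.
\]
The map $s\mapsto s/(1+s)$ is an order embedding, with values strictly between $0$ and $1$.
So $A\pe B$ is equivalent to $P(A)\le P(B)$.
Moreover $P(A)+P(\neg A)=1$.
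It remains to check, whenever $x,y,z$ are disjoint with union $\Omega$, that
\[
P(x\cup y)=P(x)+P(y)\quad\mbox{and}\quad P(x)=P\bigl((x|x\cup y)\bigr)P(x\cup y).
\]

\emph{General case.}
Assume that none of $x,y,z$ is null, and put $s=[x:z]$ and $t=[y:z]$.
Then
\[
[x:y]=\frac st,\quad[x\cup y:z]=s+t,\quad[y\cup z:x]=\frac{t+1}s,\quad[x\cup z:y]=\frac{s+1}t.
\]
Hence $P(x)$, $P(y)$ and $P(x\cup y)$ are the quotients of $s$, $t$ and $s+t$ by $1+s+t$.
Also $P\bigl((x|x\cup y)\bigr)=s/(s+t)$.
Both identities follow.

\emph{Degenerate cases.}
The sum rule is clear if $x$ or $y$ is null.
If $z$ is null, it follows from $y\approx\neg x$.
For the product rule, use proposition~\ref{p:basic}.
If $x$ is null, then $x\cup y$ or $(x|x\cup y)$ is null.
If $y$ is null and $x$ is not, then $x\cup y\approx x$ and $(x|x\cup y)\approx\Omega$.
If $z$ is null, then $x\cup y\approx\Omega$ and $(x|x\cup y)\approx x$.

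So $P$ is a Bayesian $K$-probability.
The product rule gives $P(x)/P(y)=[x:y]$ for every family $(x,y)$.
If $k_1+\dots+k_n=1$, choose a family with $[x_i:x_0]=k_i$ by lemma~1.
The normalization of $(x_1,\dots,x_n)$ has probabilities $k_1,\dots,k_n$.
\\$\Box\Box\Box$

\section{Proof: sets of probabilities}\label{app:sets}
To be proved: theorem~\ref{th:sets}.
We use the classical argument that pure states are multiplicative, as presented in~\cite{bss}.

Take $P$ and $K$ from theorem~\ref{th:semi}.
Let $K_0$ consist of $0$ and of those $s\in K$ such that $s+t$ is a positive integer for some $t\in K$.
This set is closed under sums and products.
It contains the positive rationals and the values of $P$.
If $s+t=n$ with $s,t\in K$, the last assertion of theorem~\ref{th:semi} gives $s=nP(A)$ for some $A$.
So the ring $R=K_0-K_0$ is additively generated by the values of $P$.
Its element $1$ is an order unit, that is, every element of $R$ is bounded above by an integer.

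A \emph{state} is an additive monotone map $\lambda:R\to\mathbb R$ with $\lambda(1)=1$.
We use two facts on non-zero partially ordered abelian groups with an order unit~\cite{goodearl}.
The states form a non-empty compact convex set.
If $\lambda(r)>0$ for all states, then $mr\ge0$ for some integer $m\ge1$.

Let $\lambda$ be an extreme state, and let $p=P(A)$.
Both $p$ and $1-p=P(\neg A)$ belong to $K\cup\{0\}$.
So $r\mapsto\lambda(pr)$ and $r\mapsto\lambda((1-p)r)$ are additive and monotone, and their sum is $\lambda$.
Such a map is zero if it vanishes at the order unit, and is otherwise a positive multiple of a state.
Extremality therefore gives $\lambda(pr)=\lambda(p)\lambda(r)$ for all $r$.
Hence $\lambda\circ P$ is a real Bayesian probability agreeing with $\pe$.
Extreme states exist by the Krein--Milman theorem, so $\mathcal P\ne\emptyset$.

Assume now that $Q(A)<Q(B)$ for all $Q\in\mathcal P$, and put $r=P(B)-P(A)$.
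The continuous affine function $\lambda\mapsto\lambda(r)$ attains its minimum at an extreme state, where it is positive.
So $mr\ge0$ for some $m\geq1$, and then $r\ge0$.
As $r\ne0$, we get $A\prec B$.
\\$\Box\Box\Box$

\section{Proof: role of the hypotheses}\label{app:sharp}
To be proved: proposition~\ref{p:sharp}.

\paragraph{Proof of (a).}
Let $K=\{r+s\varepsilon: r,s\in\mathbb R,\ r>0\}$, where $\varepsilon^2=0$, with the lexicographic order.
This is a totally ordered semifield.
On the Boolean algebra freely generated by $A,B,A',B'$, make the pairs $(A,B)$ and $(A',B')$ stochastically independent.
Set $P(A)=1/2$ and $P(A')=1/2+\varepsilon$.
Give $B$ the conditional probabilities $1/2+\varepsilon$ on $A$ and $1/2$ on $\neg A$, and do the same for $B'$ and $A'$.

Extend $P$ by theorem~\ref{th:ext}, starting from the minimal relation.
The order represented satisfies the hypotheses of q5, and yet $P(B)=P(B')=1/2+\varepsilon/2$.

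\paragraph{Proof of (b).}
There is a non-commutative ordered division ring~\cite{hilbert}.
It has non-commuting positive elements, and the map $s\mapsto s(1+s)^{-1}$ turns them into non-commuting $u,\alpha$ strictly between $0$ and $1$.
On a three-point space, take $B_0\subset A_0$ with $P(A_0)=\alpha$ and $P(B_0)=u\alpha$.

Carry out the construction of theorem~\ref{th:ext} without symmetrization.
Each proposition $A\ne\emptyset,\Omega$ starts with $I(A)=\{\emptyset,\Omega\}$.
The step at $A$ sets $I(A)=I(\neg A)=J$ and changes no other of these subalgebras.
The sets $I(\emptyset)$ and $I(\Omega)$ are always the whole algebra.
In the union, define $(B|A)$, for $A\neq\emptyset$, as the unique member of $I(A)$ having the same trace on $A$ as $B$.
This gives a model of DBL$_\ast$.

We maintain the identity $P(U\cap A)=P(U)P(A)$ for $U\in I(A)$, with the factors in this order.
For $(x,y)\in\Pi_i\times\Gamma_i$, set
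\begin{align*}
&z=P(x)P(A)^{-1}P(U_i)^{-1}P(y)P(\neg A)^{-1},\\
&P'(x,y)=zP(A),\qquad P'(y,x)=zP(\neg A).
\end{align*}
The sum of $P'(x,y)$ over $y$ is $P(x)$, and the sum of $P'(y,x)$ over $x$ is $P(y)$.
So $P'$ is a strictly positive extension of $P$, and the identity holds for all $U\in J$.

In the limit, $P\bigl((B|A)\bigr)=P(A\cap B)P(A)^{-1}$ for $A\ne\emptyset$.
Thus $P(Z)=P(X)P(Y)$ on every chain, and $P$ defines a total non-trivial Cox order.
Axiom q5 holds, by (\ref{eq:mix}) with the two factors exchanged.

Let $U=(B_0|A_0)$, so that $P(U)=u$ and $(U|A_0)=U$.
A Bayesian representation with commutative values would give $(A_0|U)\approx A_0$.
But $P\bigl((A_0|U)\bigr)=u\alpha u^{-1}\ne\alpha$.
\\$\Box\Box\Box$

\end{document}
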